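# The Optimal Update Window for Pure Exploitation in Single Asset Problems with Indivisible Lots

Claude

*Autonomous unpublished manuscript*

## Abstract

Nascimento and Powell learn optimal policies for concave storage problems without exploration, by evaluating each sample at the visited asset level and at its two neighbors. We ask how many neighbors are needed when the asset moves in indivisible lots, so that concavity is lost. We show that there is a smallest window that guarantees an optimal policy, and that it depends only on the lot sizes and the horizon. With one or two lot sizes, its radius is exactly their least common multiple, for every horizon. With three or more, the radius always grows linearly with the horizon, and we determine it up to an additive constant. For example, lots of 2 and 3 require radius 6, whereas lots of 1, 2 and 3 require radius $7(T+t)+O(1)$ in period $t$ of a problem with horizon $T$.

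## 1 Introduction

We study how much an approximate dynamic programming algorithm must learn around the states it visits if it never explores. A single asset is managed over periods $t=0,\dots,T$ under a Markov information process whose distribution is unknown. An integer decision vector $x_t$ changes the asset level by $A\cdot x_t$, where $A$ is an integer input-output vector. We call the numbers $|A_i|$ the *lot sizes*.

The SPAR-MultiPeriod algorithm of Nascimento & Powell (2007, 2013) acts greedily and updates the two slopes adjacent to the visited level $R$. To obtain them, it solves the sampled problem at $R-1$, $R$ and $R+1$, a window of radius one. Their model admits any integer $A$, but their convergence theorem needs concave value functions. Indivisible lots destroy this property: an asset that can only be sold in pairs may be worth $\lfloor R/2\rfloor$. Updating every level restores convergence, at a cost proportional to the storage capacity. We determine the smallest window that does so for all capacities, prices and distributions.

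Earlier results avoid exploration in other ways. Powell et al. (2004) and Nascimento & Powell (2009) rely on concavity, and Barto et al. (1995) on optimistic initial values. Liang et al. (2026) prove regret bounds for greedy learning with exogenous information, but they recompute values at all states or at a set of anchor states that spans their features. On the structural side, batch ordering has been studied since Veinott (1965); see Huh & Janakiraman (2012). Eisenbrand & Rothvoss (2026) and Ligthart (2026) show that value functions of integer programs are convex on the residue classes of a large enough modulus. Qu et al. (2026) use residue classes to build cuts for multistage problems.

Our proofs use the test sets of Graver (1975), which certify optimality for separable convex objectives (Murota et al. (2004)). Hemmecke & Schultz (2003) and Aschenbrenner & Hemmecke (2007) showed that their entries are bounded independently of the number of scenarios. Klein (2022) and Klein & Reuter (2022) obtained explicit bounds by extracting submultisets with equal sums, an idea that we also use. The bound of Klein & Reuter is triply exponential in the number of stages. For a single asset we find the true size, which is either constant or linear.

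The paper makes three contributions: a) we give a necessary and sufficient condition on the window for pure exploitation to learn an optimal policy from every initialization; b) we compute the smallest window for every set of lot sizes, exactly for at most two sizes and up to an additive constant otherwise; and c) we characterize the slope inequalities that survive indivisibility.

Section 2 gives the model and section 3 the algorithm. Section 4 states and proves the main results. Section 5 applies them to inventory systems, and section 6 concludes.

## 2 The Lot Class And Its Model

Fix $T\ge1$ and $A\in\mathbb Z^l$ with nonzero entries. Let $\mathcal A=\{|A_1|,\dots,|A_l|\}$ be the set of distinct lot sizes, and let $L$ be their least common multiple.

An *instance* has an exogenous Markov chain $W_0,\dots,W_T$ with finite support, a discount factor $0<\gamma\le1$ and an integer initial level $R_{-1}$. After observing $W_t$ we choose $x_t\in\mathbb Z^l$. The post-decision level is
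$$R_t=R_{t-1}+\xi_t(W_t)+A\cdot x_t,$$
where $\xi_t$ is an integer net inflow. The decision is feasible if $0\le x_t\le M_t(W_t)$ and $R_t$ lies in a finite integer interval $I_t(W_t)$. We assume that a feasible decision exists from every admissible level, whatever information arrives next. The contribution is
$$C_t(W_t,x_t,R_t)=\sum_{i=1}^l f_{ti}(W_t,x_{ti})+h_t(W_t,R_t),$$
where $f_{ti}$ and $h_t$ are concave in their last arguments. We maximize the expected discounted sum of contributions.

A *table* $V$ assigns a number $V_t(w,R)$ to each post-decision state, with $V_T=0$. Writing $R'=R+\xi_t(w)+A\cdot x$, set
$$Q_t(R,w,x;V)=C_t(w,x,R')+\gamma V_t(w,R'),\qquad \hat V_t(R,w;V)=\max_{x\text{ feasible}}Q_t(R,w,x;V).$$
The optimal value function $V^*$ is the table that satisfies
$$V_t(w,R)=\mathbb E\big[\hat V_{t+1}(R,W_{t+1};V)\mid W_t=w\big]\tag{1}$$
at every state with $t<T$. A decision is *optimal* if it maximizes $Q_t(R,w,\cdot\,;V^*)$.

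## 3 The Window Algorithm

The algorithm takes nonnegative integer radii $r_0,\dots,r_{T-1}$ and deterministic stepsizes $\alpha_k\in(0,1)$ with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Each iteration uses an independent path of the information process.

> **STEP 0:** Choose any table $\bar V^0$ and set $n=1$.
>
> **STEP 1:** Set $R^n_{-1}=R_{-1}$. For $t=0,\dots,T$, do steps 2–4.
>
> **STEP 2:** Observe $W^n_t$.
>
> **STEP 3:** If $t\ge1$, then for each $R\in I_{t-1}(W^n_{t-1})$ with $|R-R^n_{t-1}|\le r_{t-1}$, set
> $$\bar V^n_{t-1}(W^n_{t-1},R)=(1-\alpha_k)\bar V^{n-1}_{t-1}(W^n_{t-1},R)+\alpha_k\hat V_t(R,W^n_t;\bar V^{n-1}),$$
> where this is the $k$th update of that entry. The other entries of $\bar V_{t-1}$ keep their values.
>
> **STEP 4:** Take a feasible $x^n_t$ maximizing $Q_t(R^n_{t-1},W^n_t,\cdot\,;\bar V^{n-1})$, and compute $R^n_t$.
>
> **STEP 5:** Replace $n$ by $n+1$ and return to step 1.

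*Figure 1: The window algorithm*

Ties may be broken by any nonanticipating rule. With radius one, the algorithm evaluates the same three levels as SPAR-MultiPeriod. It stores values in place of slopes and has no projection step. Section 5.2 shows that, with three or more lot sizes, nearby slopes have no ordering for a projection to restore.

## 4 Convergence Analysis

We first state the two main results.

**Theorem 1.** *There are integers $\rho_0,\dots,\rho_{T-1}$, depending only on $A$ and $T$, with the following properties.*

*(a) Suppose $r_t\ge\rho_t$ for all $t$. Then, for every instance and initial table, the algorithm almost surely takes only finitely many suboptimal decisions.*

*(b) Suppose $r_t<\rho_t$ for some $t$. Then there is an instance with the following property. For every $\varepsilon>0$, some concave initial table makes the algorithm follow the same suboptimal policy in all iterations, with probability at least $1-\varepsilon$.*

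The size of $\rho_t$ is governed by a change-making problem. A *bundle* is a finite multiset of lot sizes. Its *total* is its sum, and a *subtotal* is the sum of a nonempty submultiset. Suppose that $|\mathcal A|\ge3$. For a positive multiple $y$ of $L$, let $c(y)$ be the largest total of a bundle with no subtotal equal to $y$. Such a bundle has fewer than $y/a$ lots of each size $a$, and $y-\min\mathcal A\le c(y)<|\mathcal A|\,y$. Put
$$c=\min_y c(y),\qquad m=\lceil 2c(L)/L\rceil+5\le 2|\mathcal A|+5.$$

For $\lambda\ge0$, define $\mathcal K_\lambda\subseteq\{0,L,2L,\dots\}$ recursively. It contains $0$. It contains a positive multiple $y$ of $L$ if every bundle with total above $\lambda$ has a subtotal $s$ with $y-s\in\mathcal K_\lambda$. This set increases with $\lambda$ and depends only on $\lfloor\lambda\rfloor$. It contains each $y$ with $c(y)\le\lambda$, and it contains all nonnegative multiples of $L$ once $\lambda\ge c(L)$.

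For $\lambda\ge c$, let $u(\lambda)$ be the largest total of a bundle with no subtotal in $\mathcal K_\lambda$. This is a nonincreasing, right-continuous function with finitely many steps, and $0<u\le c$. Define a continuous function $\phi$ on $[0,1]$ through its right derivative:
$$\phi(0)=c,\qquad \phi'_+(s)=u\Big(\frac{\phi(s)}{1-s}\Big)\quad(0\le s<1).\tag{2}$$
The argument of $u$ increases with $s$, so (2) is solved one linear piece at a time. The solution is increasing and concave, and $c\le\phi(s)\le c(1+s)$.

**Theorem 2.** *Let $0\le t<T$.*

*(a) If $|\mathcal A|\le2$, then $\rho_t=L$.*

*(b) If $|\mathcal A|\ge3$, then*
$$(T-m)\,\phi(t/T)-c\ \le\ \rho_t\ \le\ T\phi(t/T)+c+L.$$

The formula simplifies when $c(L)<2L$. A bundle attaining $c(L)$ then has no subtotal divisible by $L$, so $u\equiv c=c(L)$. Since $m\le9$ in this case, we get
$$|\rho_t-c\,(T+t)|\le 19c.\tag{3}$$

### 4.1 Outline of the Proofs

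A policy that the algorithm keeps using is at least as good as every policy that stays within its windows. The difference between any two policies is a sum of indecomposable perturbations, and $\rho_t$ is the largest change of level in such a perturbation. This gives theorem 1.

To decompose a perturbation, one must divide its lots between two piles without seeing the future, and without letting the piles take opposite signs. With two lot sizes this can be done forever. With three, one pile is forced to be a multiple of $L$. The other must absorb every bundle that cannot make the required change, so it needs a reserve proportional to the remaining time. This gives theorem 2.

Four lemmas are stated along the way and proved in the appendix.

### 4.2 Technical Elements

Write $a\sqsubseteq b$ if $a$ lies between $0$ and $b$, inclusive, and extend this order componentwise. Consider a finite rooted tree with root at depth $0$ and all leaves at depth $T$. A *perturbation* $p=(g,D)$ assigns to each node $v$ a *move* $g(v)\in\mathbb Z^l$ and a *displacement*
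$$D(v)=D(v^-)+A\cdot g(v).$$
Here $v^-$ is the parent of $v$, and $D(v^-)=0$ at the root. The difference between two policies on a scenario tree is a perturbation.

A nonzero perturbation $p$ is *primitive* if the only perturbations $p'\sqsubseteq p$ are $0$ and $p$. These form the Graver basis of the balance equations. By induction on the $\ell_1$ norm, every perturbation $p$ is a sum of primitive perturbations $p^j\sqsubseteq p$. We define
$$\rho_t=\sup\{|D(v)|:\ (g,D)\text{ is primitive on some tree and }v\text{ has depth }t\}.$$
The proof of theorem 2 uses only this definition, and shows that $\rho_t$ is finite.

We read a move $g$ as a multiset of signed lots, with $|g_i|$ copies of $\operatorname{sgn}(g_i)A_i$. The moves $g'\sqsubseteq g$ are its submultisets. Adding any bundle is a move, and so is removing one.

A *position* is a pair of integers $(y,z)$, called *piles*. It is *$0$-safe* if $yz\ge0$. For $\tau\ge1$, it is *$\tau$-safe* if $yz\ge0$ and every move can be divided into two submultisets, with sums $s$ and $s'$, such that $(y+s,z+s')$ is $(\tau-1)$-safe. Safety is symmetric in the piles, and $\tau$-safe implies $(\tau-1)$-safe. A position with a zero pile is $\tau$-safe for every $\tau$. Two facts connect positions with perturbations.

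**(F1)** *Let $v$ have depth $t$, let $g'\sqsubseteq g(v)$ and put $y=A\cdot g'$. If $(y,D(v)-y)$ is $(T-t)$-safe, then some $p'\sqsubseteq p$ has $D'(v)=y$.*

Indeed, let $p'$ vanish outside the subtree of $v$ and use $g'$ at $v$. Below $v$, divide each move safely and let $p'$ take the share of the first pile.

**(F2)** *Below any node $v$ of depth $t$ we can attach finitely many branches with moves, so that every $p'\sqsubseteq p$ on the enlarged tree makes $(D'(v),D(v)-D'(v))$ a $(T-t)$-safe position.*

To see this, we build for each position that is not $\tau$-safe a *test tree* of height $\tau$, on which every division of the moves reaches piles of opposite signs at some node. If the piles already have opposite signs, take a path of zero moves. Otherwise, take one child carrying a move with no safe division. Below it attach, by induction, the test trees of the finitely many positions that can result. For (F2), attach to $v$ the test trees of all unsafe positions $(y,D(v)-y)$ with $y\sqsubseteq D(v)$.

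### 4.3 Optimality of the Decisions

*Proof of theorem 1.* The first lemma holds for any radii and any nonanticipating choice of feasible decisions in step 4.

**Lemma 1.** *Almost surely, the tables converge to a table $\bar V$ that satisfies (1) at every entry updated infinitely often. Moreover, every post-decision state with $t<T$ that is visited infinitely often is followed infinitely often by each possible value of $W_{t+1}$.*

**Part (a).** Fix an outcome for which lemma 1 holds. Call a trajectory $(W_t,x_t)_{t=0}^T$, or a decision at a given $(t,R_{t-1},W_t)$, *recurrent* if it occurs in infinitely many iterations. There are finitely many trajectories, so eventually only recurrent ones occur. Passing to the limit in step 4 shows that recurrent decisions maximize $Q_t(\,\cdot\,;\bar V)$.

Fix a recurrent trajectory, and consider the tree of possible information histories that begin with its $W_0$. Let $\pi$ be a policy that follows this trajectory along its own history and takes a recurrent decision at every other node. The second statement of lemma 1 ensures that $\pi$ exists. Let $J$ denote the expected discounted contribution on this tree.

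Suppose that a feasible policy $\pi'$ has its level within $r_t$ of the level of $\pi$ at every node of each depth $t<T$. All these post-decision states of $\pi'$ are updated infinitely often, so $\bar V$ satisfies (1) at them. Telescoping (1) along $\pi'$ gives $J(\pi')\le\hat V_0(R_{-1},W_0;\bar V)$. Equality holds for $\pi$, whose decisions attain the maxima. Hence
$$J(\pi')\le J(\pi).\tag{4}$$

Let $\pi^*$ be optimal, and write $\pi^*-\pi=\sum_jp^j$ with primitive $p^j\sqsubseteq\pi^*-\pi$. Each $\pi+p^j$ is feasible, because its decisions and levels lie between those of $\pi$ and $\pi^*$. Since $r_t\ge\rho_t$, it satisfies (4). For a concave function $f$ and numbers $d_j$ of one sign,
$$f\Big(a+\sum_jd_j\Big)-f(a)\le\sum_j\big(f(a+d_j)-f(a)\big).\tag{5}$$
Applying (5) to every term of $J$ yields
$$J(\pi^*)-J(\pi)\le\sum_j\big(J(\pi+p^j)-J(\pi)\big)\le0.$$
Thus $\pi$ is optimal. Every node has positive probability and $\gamma>0$, so every decision of the recurrent trajectory is optimal.

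**Part (b).** Choose a primitive $p=(g,D)$ and a node $v_0$ of depth $t$ with $|D(v_0)|>r_t$. Let the information process walk down the tree of $p$, choosing children uniformly. Let $q$ be the least probability of reaching a node. Set $\gamma=1$, $R_{-1}=0$ and $\kappa=2/q$.

At node $v$, put $M_i=|g_i(v)|$, define the *base decision* by $x^0_i=\max(-g_i(v),0)$, and put $\xi=-A\cdot x^0$. Take the intervals $I_t$ wide enough never to bind. Then $x-x^0$ ranges over the moves $g'\sqsubseteq g(v)$, and the asset level is the resulting displacement. Let all $f_{ti}$ vanish, and let
$$h(v,R)=-\kappa\operatorname{dist}\big(R,\{d:d\sqsubseteq D(v)\}\big)+1_{\{v=v_0\}}\min\{1,R/D(v_0)\}.$$
The first term is a penalty and the second is a bonus of at most one. The base policy earns zero. It is suboptimal, since adding $p$ collects the bonus and no penalty.

Initialize the table at $-\beta|R|$ for all periods before $T$, where $\beta\ge\kappa$. Consider an auxiliary run that uses the same samples but is forced to take the base decisions. Its windows stay centered at zero. By induction over the updates, its entries are nonincreasing in $\beta$, its sampled values are at most one, and its entries at level zero are nonnegative. In particular, the base decision from level zero always has $Q\ge0$. Call any other decision from level zero a *deviation*.

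First take $\beta=\kappa$. By lemma 1, the auxiliary tables converge to a table that satisfies (1) inside the windows and equals $-\kappa|R|$ outside them. Under this table, the $Q$-value of a deviation at $v$ is the value of a policy on the subtree of $v$. That policy starts with the deviation and is stopped, with payoff $-\kappa|R|\le-\kappa$, when it leaves a window. If it never left a window and never paid a penalty, it would define a nonzero $p'\sqsubseteq p$ with $|D'(v_0)|\le r_t$. This contradicts primitivity. The limiting $Q$-value is therefore at most $1-\kappa q=-1$.

Consequently there is a deterministic $n_0$ such that, with probability at least $1-\varepsilon$, all deviations have negative $Q$-values in all iterations after $n_0$. By monotonicity, the same event works for every $\beta\ge\kappa$.

It remains to treat the first $n_0$ iterations. At depth $T$, the $Q$-values equal their limits. At a smaller depth, a deviation leads to a nonzero level, because a nonempty submove with sum zero would contradict primitivity. Its $Q$-value is therefore at most $2-\beta\prod_{k\le n_0}(1-\alpha_k)$, which is negative for large $\beta$. On the event above, the base decision is then always the unique greedy decision, and the algorithm coincides with the auxiliary run. ∎

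In this instance the base policy is strictly better than every other policy within its windows. The lower bound thus applies to any method that accepts a policy once it is optimal within them.

### 4.4 The Size of the Window

*Proof of theorem 2.*

**Part (a).** We use the truncation argument familiar from $L^\natural$-convexity (Murota (2003)). Let the sizes be $a$ and $b$, and let $p=(g,D)$ be primitive. Let $X(v)$ be the sum of the signed lots of size $a$ on the path from the root to $v$, and put $Y=X-D$. Then $X$ is a multiple of $a$ and $Y$ is a multiple of $b$. If there is only one size, then $Y=0$ and we set $b=a$.

For an integer $k$, let $\psi(s)=\min\{\max\{s,kL\},(k+1)L\}$. This map preserves multiples of $a$ and multiples of $b$, and $\psi(s)-\psi(s')\sqsubseteq s-s'$. Hence the increment of $\psi(X)$ at a node is the sum of some of the lots of size $a$ in its move. The same holds for $-\psi(Y)$ and the lots of size $b$. These lots define a perturbation $p'\sqsubseteq p$ with
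$$D'=\psi(X)-\psi(Y),\qquad |D'|\le L.$$
If $D(v)\ne0$, we can choose $k$ so that $D'(v)\neq0$. Primitivity then gives $p'=p$. Thus $\rho_t\le L$.

Conversely, on a path, add $L/a$ lots of size $a$ at depth $t$ and remove $L/b$ lots of size $b$ at depth $t+1$. This perturbation is primitive, so $\rho_t\ge L$.

**Part (b), upper bound.** We need a supply of safe positions.

**Lemma 2.** *If $y\in\mathcal K_\lambda$ and $z\ge\lambda\tau$, then $(y,z)$ is $\tau$-safe.*

Put $\Phi(t)=T\phi(t/T)$ and $\lambda_t=\Phi(t)/(T-t)$. By (2) and concavity, $\Phi(t)-\Phi(t-1)\ge u(\lambda_t)$ for $1\le t<T$.

Suppose that a primitive $p$ has $D(v)>\Phi(t)+c+L$ at a node of depth $t<T$, and take $t$ minimal. Then $A\cdot g(v)>u(\lambda_t)$. For $t\ge1$ this follows from minimality, and for $t=0$ from $u\le c$.

Collect positive lots of $g(v)$ until their total first exceeds $u(\lambda_t)$. This bundle has total at most $c+L$, and it has a subtotal $y\in\mathcal K_{\lambda_t}$. Moreover,
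$$D(v)-y>\Phi(t)=\lambda_t(T-t).$$
By lemma 2 and (F1), some $p'\sqsubseteq p$ has $0<D'(v)<D(v)$, a contradiction. Applying the same argument to $-p$ completes the upper bound.

**Part (b), lower bound.** The next lemma is where the third lot size matters.

**Lemma 3.** *Let $|\mathcal A|\ge3$, $y,z>0$ and $\tau\ge3$. If $(y,z)$ is $\tau$-safe, then one pile is a multiple of $L$ and the other exceeds $(\tau-3)L/2$.*

It leads to an approximate converse of lemma 2.

**Lemma 4.** *Let $|\mathcal A|\ge3$, $y,z>0$ and $\tau\ge m$, and let $(y,z)$ be $\tau$-safe. Then:*

*(i) $y+z>c\,(\tau-m)$;*

*(ii) if $y\le c$ and $y\notin\mathcal K_\lambda$, then $y+z>\lambda(\tau-m)$.*

The lower bound is trivial if $T\le m$, so let $N=T-m\ge1$. Put $\Psi(j)=N\phi(j/N)$ and, for $j<N$, put $\mu_j=\Psi(j)/(N-j)$. Build a perturbation on a path $v_0,\dots,v_T$ as follows.

- At $v_0$, add $N$ copies of a bundle with total $c$.
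- At $v_j$, for $1\le j<N$, add a bundle $G_j$ with total $u(\mu_j)$ and no subtotal in $\mathcal K_{\mu_j}$.
- At the remaining nodes, use the zero move.

Write $d_j=D(v_j)$. By (2) and concavity,
$$\Psi(j+1)-\Psi(j)\le u(\mu_j)\le\Psi(j)-\Psi(j-1)\qquad(1\le j<N).$$
Since $d_0=\Psi(0)$ and $\Psi(1)-\Psi(0)\le c$, summing gives
$$\Psi(j+1)-c\le d_j\le\Psi(j)\qquad(0\le j<N).\tag{6}$$

Apply (F2) at $v_0,\dots,v_{N-1}$, and write the resulting perturbation $p$ as a sum of primitive perturbations $p'\sqsubseteq p$. Since $d_0=c\,(T-m)$, lemma 4(i) forces every summand to have $D'(v_0)\in\{0,d_0\}$. Take the summand with $D'(v_0)=d_0$.

We claim that $D'(v_j)=d_j$ for all $j$. Otherwise, let $j$ be the first exception, so that $1\le j<N$. Then $y=d_j-D'(v_j)$ is a subtotal of $G_j$, which gives $0<y\le c$ and $y\notin\mathcal K_{\mu_j}$. Also $z=D'(v_j)\ge d_{j-1}>0$, and $(y,z)$ is $(T-j)$-safe by (F2). Lemma 4(ii) gives $d_j>\mu_j(N-j)=\Psi(j)$, contradicting (6).

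As $\phi$ is increasing, we conclude that
$$\rho_t\ge d_t\ge\Psi(\min\{t+1,N\})-c\ge(T-m)\,\phi(t/T)-c.\qquad∎$$

## 5 An Inventory System Application

### 5.1 Units, Cases and Pallets

Suppose that an item is traded in at least three lot sizes, each dividing the next. If a bundle has total at least $L$, its partial sums in decreasing order of lot size hit $L$ exactly. Hence $c(L)=L-\min\mathcal A$, and (3) applies.

Take single units, cases of 12 and pallets of 144. A system that uses any two of these needs radius at most 144, for every horizon. A system that uses all three needs
$$\rho_t=143\,(T+t)+O(1).$$
The window is widest near the end of the horizon. A large displacement created early can keep growing by bundles from which no pallet can be split off.

Allowing single units can also make the window larger. Lots of 2 and 3 need radius 6. For lots of 1, 2 and 3, a bundle without subtotal 6 contains at most one 3 and at most two 2s. If it has no 3, its total is at most 5. If it has a 3 and a 1, it has no 2 and at most two 1s. The best bundle is therefore $\{2,2,3\}$, so $c=7$ and $\rho_t=7(T+t)+O(1)$.

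### 5.2 What Remains of Concavity

**Proposition 1.** *Let $y,z>0$ and $t<T$. The inequality*
$$V^*_t(w,R+y+z)-V^*_t(w,R+z)\le V^*_t(w,R+y)-V^*_t(w,R)\tag{7}$$
*holds in every instance, whenever $R$ and $R+y+z$ lie in $I_t(w)$, if and only if $(y,z)$ is $(T-t)$-safe.*

*Proof.* Suppose that $(y,z)$ is safe. Take optimal continuation policies from $R$ and from $R+y+z$, and divide the moves of their difference safely, starting from $(y,z)$. Adding each share to the first policy gives feasible policies from $R+y$ and from $R+z$. Inequality (5) yields (7).

Suppose that $(y,z)$ is not safe. Place its test tree below a node of depth $t$, with displacement $y+z$ at that node. On the test tree, use the instance from theorem 1(b) without the bonus. The optimal values at levels $0$ and $y+z$ are zero, the value at $z$ is nonpositive, and the value at $y$ is negative. So (7) fails. ∎

Let $\tau=T-t$. With three or more sizes, lemma 4 shows that no inequality (7) with $y+z\le c\,(\tau-m)$ is valid for the whole class.

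Now let $P$ be the least modulus such that every $V_t^*(w,\cdot)$ is concave on each residue class modulo $P$. By proposition 1, it is the least $P$ for which $(P,P)$ is $\tau$-safe. Ligthart (2026) bounds such moduli for general and block-structured integer programs. For a single asset we obtain
$$P=L\quad\text{if }|\mathcal A|\le2,\qquad\qquad \tfrac12c\,(\tau-m)<P\le c(L)\,\tau+L\quad\text{if }|\mathcal A|\ge3.$$
The second statement follows from lemmas 2 and 4(i). For the first, step 1 in the proof of lemma 3 shows that $L$ divides $P$. The position $(L,L)$ is safe by the truncation argument of theorem 2(a), with initial values $X=L$, $Y=-L$ and with $\psi(s)=\max\{s,0\}$.

### 5.3 The Role of Uncertainty

The growth with the horizon does not occur in deterministic problems. Let $\Delta=\max\mathcal A$.

**Proposition 2.** *On a path, every primitive perturbation has $|D|<2\Delta^2$. Hence radius $2\Delta^2$ suffices for all deterministic instances.*

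*Proof.* We use a classical pigeonhole fact: two lists of $\Delta$ integers from $[1,\Delta]$ have nonempty sublists with equal sums. Indeed, for each of the $\Delta+1$ partial sums of the list with the smaller total, record the overshoot of the first partial sum of the other list that reaches it. Two overshoots coincide.

Suppose $D(v)\ge2\Delta^2$. Mark the last $\Delta$ positive lots up to and including $v$, and the first $\Delta$ negative lots after $v$. We have $D\ge\Delta^2$ from the node of the first marked positive lot until just before the node of the $\Delta$th marked negative lot. Sublists with equal sums therefore form a perturbation $p'\sqsubseteq p$. If fewer than $\Delta$ negative lots follow $v$, a single marked positive lot does so. In both cases $0<D'(v)<D(v)$, so $p$ is not primitive. Negative displacements are symmetric, and the proof of theorem 1(a) gives the last claim. ∎

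For $\mathcal A=\{1,\dots,\Delta\}$ we have $L=e^{(1+o(1))\Delta}$. When $T\ge4\Delta+12$, theorem 2 then gives radius $Te^{(1+o(1))\Delta}$ under uncertainty, against at most $2\Delta^2$ without it.

## 6 Conclusions

Pure exploitation can learn an optimal policy for a single asset without concave value functions or optimistic initial values. It needs a window that contains the primitive perturbations of the balance equations, and no narrower window works. The radius does not depend on the capacity, the prices or the distribution. It is independent of the horizon exactly when there are at most two lot sizes. For unit lots it equals one, the radius used by Nascimento and Powell.

Our lower bounds are worst-case statements, and their instances have history-dependent order limits and stock penalties. We have not determined the radius when information is independent across periods, nor the loss incurred by a window that is too narrow.

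## A Appendix

*Proof of lemma 1.* Fix an entry $(t,w,R)$ with $t<T$. Whether it is updated in iteration $n$ is determined before $W^n_{t+1}$ is drawn. The values $w_1,w_2,\dots$ of $W_{t+1}$ at its successive updates are therefore an initial segment of an i.i.d. sequence with law $\mathbb P(\cdot\mid W_t=w)$. The same is true at its successive visits, which proves the second statement.

After $k$ updates, the entry is a convex combination of its initial value and its $k$ sampled values. The $j$th sample has weight $\omega_{jk}=\alpha_j\prod_{i=j+1}^k(1-\alpha_i)$. The weight of the initial value, and that of each fixed sample, tends to zero. Under our stepsize conditions, such averages of bounded i.i.d. variables converge almost surely to their mean (Bertsekas & Tsitsiklis (1996), chapter 4). Thus, almost surely,
$$\sum_{j\le k}\omega_{jk}1_{\{w_j=w'\}}\to\mathbb P(W_{t+1}=w'\mid W_t=w)\tag{8}$$
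for all $w'$ and all entries updated infinitely often.

Fix an outcome satisfying (8) and use backward induction on $t$, starting from $\bar V^n_T=0$. An entry updated finitely often is eventually constant. For any other entry, convergence at period $t+1$ shows that its $j$th sample equals $\hat V_{t+1}(R,w_j;\bar V)+o(1)$. By (8), the entry converges to the right side of (1). ∎

*Proof of lemma 2.* We use induction on $\tau$. The case $\tau=0$ is clear. Given a move, repeat the following while the first pile $y$ is positive and the sizes of the unassigned negative lots total more than $\lambda$. Choose a subtotal $s$ of those lots with $y-s\in\mathcal K_\lambda$, and assign the corresponding lots to the first pile.

When this stops, give all remaining lots to the second pile. If the first pile is zero, the position is safe. Otherwise, the first pile lies in $\mathcal K_\lambda$ and the second is at least $z-\lambda\ge\lambda(\tau-1)$, so the induction hypothesis applies. ∎

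*Proof of lemma 3.* Throughout, $y,z>0$.

*Step 1: for any $\mathcal A$, if $(y,z)$ is $1$-safe, then each size divides $y$ or $z$.* If $a$ divides neither, remove $\lfloor y/a\rfloor+\lfloor z/a\rfloor+1$ lots of size $a$. However they are divided, one pile stays positive and the other becomes negative.

*Step 2: if $(y,z)$ is $2$-safe, then $L$ divides $y$ or $z$.* Suppose not. Let $a$ be the largest size not dividing $y$, and $b$ the largest size not dividing $z$. By step 1, $a\mid z$ and $b\mid y$, so $a\ne b$. Take a third size $s$. By step 1 and symmetry, we may assume $s\mid y$.

Add one lot of size $s$, and apply step 1 to a $1$-safe position that results. If the lot went to the second pile, then $a\mid z+s$. Hence $a\mid s$ and so $a\mid y$, which is false. If it went to the first pile, then $b\mid y+s$, so $b\mid s$. But then $s>b$ and $s\nmid z$, contrary to the choice of $b$.

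*Step 3: if $(y,z)$ is $\tau$-safe with $\tau\ge2$, $L\mid y$, and some size $a<L$ does not divide $z$, then $z>(\tau-2)L/2$.* This is clear for $\tau=2$. For $\tau\ge3$, remove $L/a-1$ lots of size $a$, and let $(y',z')$ be a $(\tau-1)$-safe result. Then $y'>0$ and $a\nmid z'$, so $z'>0$ and $L\nmid z'$. Step 2 gives $L\mid y'$, which forces $y'=y$. Thus $z'=z-(L-a)\le z-L/2$, and induction applies.

*Step 4: conclusion.* Let $(y,z)$ be $\tau$-safe with $\tau\ge3$. By step 2 we may assume $L\mid y$. Choose sizes $a<b<L$. If $b\nmid z$, step 3 finishes the proof.

Otherwise $b$ divides both piles. Remove one lot of size $a$ and take a $(\tau-1)$-safe result. The pile that changed is still positive and is not divisible by $b$. By step 2, the unchanged pile is a multiple of $L$. By step 3, the changed pile exceeds $(\tau-3)L/2$, and it was larger before the move. ∎

*Proof of lemma 4.* Both claims are trivial for $\tau=m$, and we proceed by induction. For $\tau>m$, lemma 3 and the choice of $m$ show that one pile is a multiple of $L$ and the other exceeds $c(L)+L$.

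(i) By symmetry, assume $L\mid y$ and $z>c(L)+L$. Since $c(y)\ge c$, some bundle with total at least $c$ has no subtotal $y$. By discarding lots, we may take its total in $[c,c+L)$. Remove this bundle, and let $(y',z')$ be a $(\tau-1)$-safe result. Then $z'>0$, so $y'\ge0$. The choice of the bundle excludes $y'=0$. By induction,
$$y+z\ge y'+z'+c>c\,(\tau-m).$$

(ii) Since $y\le c\le c(L)$, the large pile is $z$, and $L\mid y$. As $y\notin\mathcal K_\lambda$, we have $\lambda<c(L)$. Moreover, some bundle with total above $\lambda$ satisfies $y-s\notin\mathcal K_\lambda$ for all its subtotals $s$. By discarding lots, we may take its total in $(\lambda,\lambda+L]$.

Remove this bundle, and let $(y',z')$ be a $(\tau-1)$-safe result. Then $z'>0$, $0\le y'\le c$ and $y'\notin\mathcal K_\lambda$. In particular $y'\ne0$. By induction,
$$y+z>y'+z'+\lambda>\lambda(\tau-m).\qquad∎$$
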